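# Electric Vehicle Charging under Any Power Limit and Markov Costs: The Exact Ratio of Whittle's Index and Constant-Factor Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility has $N$ electric vehicle (EV) chargers, of which at most $M$ may be active at once. Charging costs follow a known finite Markov chain, arrivals are independent of the costs, and unfinished demand incurs a convex penalty. Yu, Xu and Tong proved that Whittle's index policy is optimal when $M=N$. This paper treats every $M\le N$ and every load, measuring a policy by its expected discounted gain over never charging.

The worst-case fraction of the optimal gain earned by Whittle's policy is exactly $M/N$. A new index policy, which uses no arrival statistics, earns at least $\max\{1/2,M/N\}$. When arrivals at different chargers are independent with known laws, a randomized policy earns $1-1/e-1/\sqrt M$, up to an arbitrarily small additive error, at a cost polynomial in the model size and the effective horizon. The constant $1-1/e$ is the best possible relative to the linear relaxation used.

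**Index Terms.** EV charging; deadline scheduling; restless bandits; Whittle's index; approximation algorithms.

## I. Introduction

A large charging facility may have more chargers than its feeder can supply at once. Three features make it hard to schedule. First, the cost of energy is random, so waiting for a cheap slot has value. Second, all EVs see the same cost, so they tend to wait for the same slot. Third, the congestion in that slot depends on the whole cost history and does not average out as the facility grows.

Yu, Xu and Tong [1] cast this problem as a restless bandit [3]. Their main theorem establishes indexability, gives Whittle's index in closed form for a constant cost, and shows that Whittle's index policy is optimal when $M=N$. The optimality statement covers only a power limit that never binds. We extend it to all power limits.

### A. Summary of Results

The reward includes penalties and can have either sign, so we state ratios for the *gain*, the reward in excess of that of never charging. Costs are Markov, the penalty is convex, and arrivals are independent of costs. All guarantees hold even against a scheduler that knows every future arrival, though not future costs.

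1. Whittle's index policy earns at least a fraction $M/N$ of the optimal gain, and this is tight for every $M$ and $N$. The case $M=N$ is the result of [1]. The tight example also answers a question raised in [1]: for each fixed $M/N<1$, the discounted policy need not be asymptotically optimal.
2. A *reservation index* policy earns at least $\max\{1/2,M/N\}$. Each EV solves one single-vehicle dynamic program on arrival, using subsidies set by the EVs that came before it. No arrival statistics are needed.
3. For independent chargers with known arrival laws, a randomized policy earns a fraction $1-1/e-1/\sqrt M$ of a linear programming upper bound, up to an additive $\epsilon$. As $M\to\infty$, the worst-case ratio of the optimum to that bound tends to exactly $1-1/e$.

### B. Related Work

The follow-up paper [2] bounds the additive loss of Whittle's policy and shows that it vanishes in light traffic. Xu, Pan and Tong [4] improve a given policy by the less laxity and longer processing time (LLLP) interchange. Hao, Xu and Tong [5] prove that a Lagrangian priority policy under processing rate limits is asymptotically optimal as the system scales.

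Brown and Zhang [6] obtain asymptotically optimal policies for projects that share a Markov signal. Their relaxation conditions on signal histories, whose number is in general exponential in the horizon. Cetin, Chen and Goldberg [7] obtain additive guarantees for normalized packing problems with general correlations, by nested simulation. These guarantees are incomparable with ours, which are multiplicative and hold for finite systems and any range of costs.

When the value of a unit of service does not vary with time, constant competitive ratios are known for deadline scheduling [8], [9]. The closest work in technique is that of Jiang [10] on revenue management with Markov requests. It uses a state-dependent linear program and achieves the ratio $1/2$ when each request uses one resource. Its resources, which correspond to our EVs, are known in advance. We know of no earlier polynomial-time constant-factor guarantee for the model of [1].

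Several ingredients are borrowed.

- Ranking by a difference of action values under time-varying multipliers appears in [11].
- Charging a newcomer the $M$th highest earlier bid is the greedy rule for allocation with free disposal [12].
- Using one backward recursion both as a guarantee and as a dual bound follows [10], [13].
- Section IV uses Alaei's threshold rule [14], systematic sampling [15] and contention resolution [16].

The new steps are the comparison of Whittle's index with the immediate gain, the combination of the backward recursion with unknown arrivals, and the analysis of the threshold rule under Markov correlation (Lemma 3).

## II. Problem Formulation

### A. The Scheduling Model

Time is slotted, $t=0,1,\dots$, with discount factor $0<\beta<1$ and a fixed initial state.

- **A1.** At most $M$ of the $N$ chargers are active in a slot, where $1\le M\le N$. An active charger delivers one unit. Preemption is free.
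- **A2.** EV $j$ occupies a charger in slots $r_j\le t<d_j$, whether or not it is charged. On arrival it reveals $d_j\le r_j+\bar T$ and its demand $B_j\le\bar B$. EVs present initially have $r_j=0$.
- **A3.** A unit delivered in slot $t$ earns $1-c(z[t])$. Here $z[t]$ is an exogenous Markov chain with $K$ states and known transition matrix $P$, observed at the start of the slot.
- **A4.** The arrival sequence is independent of the chain and unaffected by the actions.
- **A5.** An EV that leaves with $b$ units missing costs $F(b)$ in slot $d_j-1$. The function $F$ is convex and nondecreasing, with $F(0)=0$.

The model of [1] also has the following property. We need it only for the upper bound of Section II-B and for Theorem 2.

- **A6.** Arrivals at different chargers are independent. A free charger receives an EV of each lead time and demand with known probabilities, which may depend on the charger and periodically on time.

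Number the EVs in order of arrival, breaking ties by charger. Let $B_j[t]$ be the remaining demand of EV $j$. Let $a_j[t]=1$ if it receives a unit in slot $t$, which requires $B_j[t]\ge1$, and $a_j[t]=0$ otherwise. Put $\Delta(b)=F(b)-F(b-1)$ and
$$w_j(t,z,b)=\beta^t(1-c(z))+\beta^{d_j-1}\Delta(b).$$

Let $G_\pi$ be the expected discounted reward of policy $\pi$, and $G_{\rm idle}$ that of never charging. The penalties telescope, so the gain of $\pi$ is
$$\Gamma_\pi:=G_\pi-G_{\rm idle}=\mathbb E\sum_{t}\sum_j a_j[t]\,w_j(t,z[t],B_j[t]).$$

Let $\Gamma^*$ be the optimal gain. Let $\Gamma^\circ\ge\Gamma^*$ be the optimal gain of an *informed* policy, which is told the arrival sequence at time 0 but sees costs only as they occur. All series below converge absolutely, because slot $t$ contributes $O(\beta^t)$.

### B. A Performance Upper Bound

Assume A6. Here and in Section IV, $j$ ranges over *possible* EVs, each specified by a charger and a triple $(r_j,d_j,B_j)$. Let $p_j>0$ be the probability that $j$ occurs, which a forward recursion computes.

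Introduce variables $x_{jb}(t,z)\ge0$ for $1\le b\le B_j$, $r_j\le t<d_j$, and states with $\Pr(z[t]=z)>0$. Let $\Gamma_{\rm LP}$ be the supremum of
$$\mathrm{val}(x)=\sum_{j,b,t}p_j\,\mathbb E\big[w_j(t,z[t],b)\,x_{jb}(t,z[t])\big]$$
subject to the following constraints, for all values of the free indices:
$$\sum_{s=r_j}^{t}\mathbb E\big[x_{jb}(s,z[s])\,\big|\,z[t]=z\big]\le1,\tag{1}$$
$$\sum_b x_{jb}(t,z)\le1,\qquad \sum_{j,b}p_j\,x_{jb}(t,z)\le M.\tag{2}$$

**Lemma 1.** $\Gamma^\circ\le\Gamma_{\rm LP}$.

*Proof.* Fix an informed policy. Let $E_{jbt}$ be the event that $j$ is charged in slot $t$ with remaining demand $b$. Set $x_{jb}(t,z)=\Pr(E_{jbt}\mid z[t]=z,\ j\text{ occurs})$. By A4, $\mathrm{val}(x)$ is the gain of the policy and (2) holds.

Given $z[s]$ and the occurrence of $j$, the event $E_{jbs}$ is independent of $z[t]$ for $t\ge s$. Term $s$ of (1) therefore equals $\Pr(E_{jbs}\mid z[t]=z,\ j\text{ occurs})$. These events are disjoint for different $s$, which gives (1). ∎

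## III. Index Policies under a Strict Power Limit

### A. A Single-EV Problem

Fix an EV and drop its subscript. Suppose that it pays a fee $\lambda(t,z)\ge0$, in time-0 money, whenever it is charged. Define its value $U$ and its index $I$ as follows. Put $U(d,z,b)=0$ and $U(t,z,0)=I(t,z,0)=0$. For $b\ge1$ and $r\le t<d$, put
$$\begin{aligned}
I(t,z,b)&=w(t,z,b)-\sum_{z'}P_{zz'}\big[U(t+1,z',b)-U(t+1,z',b-1)\big],\\
U(t,z,b)&=\sum_{z'}P_{zz'}U(t+1,z',b)+\big(I(t,z,b)-\lambda(t,z)\big)^+.
\end{aligned}\tag{3}$$
This is the Bellman equation of the problem, and $I-\lambda$ is the advantage of charging. Along a trajectory, write $I[t]=I(t,z[t],B[t])$, and define $w[t]$ and $\lambda[t]$ likewise.

**Lemma 2.**

1. For $b\ge1$, $I(t,z,b)$ is nondecreasing in $b$, nondecreasing in every entry of the table $\lambda$, and at most $w(t,z,b)$.
2. Condition on the arrival sequence, on which $\lambda$ may depend. Under every informed policy,
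$$\mathbb E\sum_{t=r}^{d-1}a[t]w[t]=\mathbb E\,U(r,z[r],B)+\mathbb E\sum_{t=r}^{d-1}\Big(a[t]I[t]-(I[t]-\lambda[t])^+\Big).\tag{4}$$

The proof is in Appendix A.

### B. Whittle's Index

In the $\nu$-subsidy problem, a single charger receives $\nu$ in every passive slot. We use the following known result [1, Theorem 1], [2, Theorem 1].

**Indexability.** For each state there is a number $W$, its Whittle index, such that the passive action is optimal exactly when $\nu\ge W$. At $\nu=W$ both actions are optimal. Empty and finished chargers have $W=0$.

The index does not depend on the arrival law, because actions do not affect later EVs. Whittle's policy adds $M$ dummy chargers of index 0 and activates the $M$ chargers of highest index. Ties may be broken in any way. Its gain is denoted by $\Gamma_{\rm W}$.

### C. The Reservation Index

Whittle's index ignores the other EVs that are waiting for the same cheap slot. The next index accounts for them.

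For a finite multiset $X$ of reals, adjoin $M$ zeros. Let $\theta(X)$ be the $M$th largest element of the result, and $\sigma(X)$ the sum of its $M$ largest elements.

**Definition 1 (Reservation index).** In order of arrival, set
$$X_j(t,z)=\{I_k(t,z,B_k):k<j,\ r_k\le t<d_k\},\qquad \lambda_j(t,z)=\theta(X_j(t,z)).$$
The reservation index $I_j$ and the value $U_j$ are given by (3) with the fee $\lambda_j$.

The multiset $X_j$ uses the *initial* demands $B_k$. Hence all these tables depend on the arrivals but not on the realized costs or actions.

**Algorithm 1: Reservation index policy**

1. When EV $j$ arrives, compute its table $I_j$. The table is never revised.
2. In slot $t$, consider the EVs with $I_j(t,z[t],B_j[t])>0$. Charge the $M$ with the largest indices, or all of them if there are fewer than $M$.

With one heap for each pair $(t,z)$, an arrival takes $O(\bar T\bar BK^2+\bar TK\log(M+1))$ operations. The gain of this policy is denoted by $\Gamma_{\rm R}$.

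### D. Performance for Every Power Limit

**Theorem 1 (Exact worst-case ratios).** Assume A1–A5.

1. $\Gamma_{\rm W}\ge\dfrac MN\,\Gamma^\circ$.
2. $\Gamma_{\rm R}\ge\max\Big\{\dfrac12,\dfrac MN\Big\}\,\Gamma^\circ$.
3. For every $M\le N$, neither factor can be increased, even if $\Gamma^\circ$ is replaced by $\Gamma^*$.

*Proof.* Part 1 is proved in Appendix B and part 2 in Appendix C. Part 3 is immediate for $M=N$, and follows from Sections V-A and V-B for $M<N$. ∎

Both policies are optimal when $M=N$. As $N/M$ grows, the guarantee of Whittle's policy tends to zero, while that of the reservation index stays at $1/2$.

## IV. A Randomized Policy for Large Facilities

Under A6 we can round a solution of (1)–(2). The difficulty is that (1) bounds the use of a unit of demand only in conditional mean. Along a particular cost path, the planned use can be much larger. The next lemma enforces the bound on every path.

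**Lemma 3 (Markov counter).** Let $L\ge1$ be an integer and $\gamma_L=1-(1+1/L)^{-L}$. Let $x(t,z)\in[0,1]$, $r\le t<d$, satisfy (1). Divide each slot into $L$ rounds. In each round of slot $t$, a fresh coin produces an offer with probability $x(t,z[t])$. There is an online rule such that:

1. almost surely, it accepts at most $L$ offers in total;
2. in each round of slot $t$, conditional on $z[t]=z$, an offer is made and accepted with probability exactly $\gamma_Lx(t,z)$.

The rule is computed with a number of arithmetic operations polynomial in $L$, $K$ and $d-r$.

The proof is in Appendix D. We call this rule a *counter*. Each accepted offer stands for $1/L$ of a unit of demand.

**Algorithm 2: Rounding a feasible $x$**

Set $L=M$ and $q=1-1/\sqrt M$.

1. On arrival, EV $j$ draws $\xi_j$ uniformly from $[0,1)$. It starts one counter for each $b\le B_j$, with the table $x_{jb}$.
2. In each round of slot $t$ it draws at most one label, choosing $b$ with probability $x_{jb}(t,z[t])$. Label $b$ is an offer to counter $b$. Let $o_j[t]$ be $1/L$ times the number of labels drawn in the slot. Let $y_{jb}[t]$ be $1/L$ times the number that counter $b$ accepts. Put $y_j[t]=\sum_by_{jb}[t]$ and $Y_j[t]=\sum_{s<t}y_j[s]$.
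3. EV $j$ *bids* if the interval $\xi_j+Y_j[t]+(0,o_j[t]]$ contains an integer. It *requests* if $\xi_j+Y_j[t]+(0,y_j[t]]$ contains an integer.
4. Select all bidders if there are at most $M$, and a uniformly random set of $M$ bidders otherwise.
5. Charge a selected, requesting EV at charger $i$ with probability $q/\kappa_i(t,z[t])$. Here $\kappa_i$ is the probability that a bid from charger $i$ is selected, given by (9) below.

Steps 1–3 never depend on which requests were granted.

**Theorem 2 (The ratio $1-1/e$).** Assume A1–A6, and let
$$\rho_M=\Big(1-\frac1{\sqrt M}\Big)\gamma_M\ \ge\ 1-\frac1e-\frac1{\sqrt M},\qquad \bar w=1+\max_z|c(z)|+\Delta(\bar B).$$

1. For every $\epsilon\in(0,1)$, there is an $x$ for which Algorithm 2 gains at least $\rho_M\Gamma_{\rm LP}-\epsilon\ge\rho_M\Gamma^\circ-\epsilon$. The policy requires one linear program. The size of this program and the number of further arithmetic operations are polynomial in $N,K,\bar T,\bar B$, $1/(1-\beta)$ and $\log(\bar w/\epsilon)$.
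2. For each $M$, the infimum of $\Gamma^*/\Gamma_{\rm LP}$, over all $N\ge M$ and all instances with $\Gamma_{\rm LP}>0$, lies in $[\rho_M,\,1-1/e]$.

*Proof.* Part 1 is proved in Appendix E. Letting $\epsilon\to0$ gives the lower bound in part 2. The upper bound is proved in Section V-D. ∎

The factor exceeds $1/2$ for all $M\ge58$, whatever the value of $N$.

## V. Worst-Case Examples

Every EV in this section has demand 1. Unless stated otherwise, all EVs arrive at time 0. A deterministic cost path is a special case of A3.

### A. Whittle's Index Policy

Let $M<N$ and $T=\lceil N/M\rceil$. Take $N$ EVs with deadline $T$, and let $F(b)=fb$ with $f>0$. The cost is 0 in slot $T-1$ and lies in $(1-\beta^T,1)$ in earlier slots.

The last slot is strictly the most valuable. With zero fees, $I<0$ in every earlier slot, so $W<0$ there by (6) in Appendix B. Whittle's policy therefore waits until the last slot and gains $M\beta^{T-1}(1+f)$. Charging up to $M$ EVs in each slot serves all of them and gains at least $N\beta^{T-1}f$. Hence
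$$\frac{\Gamma_{\rm W}}{\Gamma^*}\le\frac MN\Big(1+\frac1f\Big),$$
which tends to $M/N$ as $f\to\infty$.

For fixed $M/N$ and a fixed large $f$, the model of a single charger does not change with $N$. Whittle's policy is thus not asymptotically optimal. The LLLP interchange of [1] does not help: all EVs have the same state, and an EV with positive laxity does not dominate a dummy charger.

### B. The Reservation Index Policy

Let $F\equiv0$ and $m=\min\{M,N-M\}$. Choose the costs so that a unit gains $\eta>0$ in slot 0 and $\eta(1+\delta)$ in slot 1, with $\delta>0$. Let $M$ EVs arrive in slot 0 and $m$ more in slot 1, all with deadline 2.

The first $M$ EVs see zero fees and wait, so $\Gamma_{\rm R}=M\eta(1+\delta)$. Charging $m$ of them in slot 0 gives $\Gamma^*\ge(M+m)\eta$. As $\delta\to0$, the resulting bound on the ratio tends to $M/(M+m)=\max\{1/2,M/N\}$.

### C. Indices That Ignore the Load

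Consider any deterministic index of lead time, demand and cost state that is chosen without reference to the arrival law or the initial occupancy. Suppose the policy charges up to $M$ unfinished EVs with the largest positive indices. Let $k=\lfloor N/M\rfloor\ge2$. We show that its worst-case ratio is at most $1/\sqrt k$.

Take $F\equiv0$ and deadline $k$. Let a unit gain $\eta\sqrt k$ in the last slot and $\eta$ in each earlier slot. If the index is positive in some earlier slot, then with $M$ EVs the ratio is $1/\sqrt k$. Otherwise, with $kM$ EVs, the ratio is at most $\sqrt k/(\sqrt k+k-1)\le1/\sqrt k$. No index of this kind has a constant guarantee.

### D. The Linear Relaxation

Let $N=kM$ with $k\ge2$, let $F\equiv0$, and take $N$ EVs with deadline $T$. There are two cost states: *off*, with cost 1, and *on*, with cost 0. The chain starts off, turns on with probability $\eta$, and turns off with probability $1/k$. Only $T$ slots matter, so by continuity we may compute at $\beta=1$.

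Let $Z_t$ count the on slots up to and including $t$, and put $Z=Z_{T-1}$. Every policy gains at most $M\,\mathbb E\min\{k,Z\}$.

Set $x=1/k$ in the on state and $x=0$ in the off state. Then (2) holds and $\mathrm{val}(x)=M\,\mathbb EZ$. As $\eta\to0$, we have $\mathbb E[Z_t\mid z[t]=\text{off}]\to0$, and for $t\ge1$,
$$\mathbb E[Z_t\mid z[t]=\text{on}]\to\frac{\sum_{n=1}^tn(1-1/k)^{n-1}}{\sum_{n=1}^t(1-1/k)^{n-1}}<k.$$
So (1) holds for small $\eta$.

Let $J$ be geometric on $\{1,2,\dots\}$ with mean $k$. Two or more on periods occur with probability $O(\eta^2)$. Summing over the starting slot of a single on period gives
$$\lim_{\eta\to0}\frac{\mathbb E\min\{k,Z\}}{\mathbb EZ}=\frac{\sum_{n=1}^{T-1}\mathbb E\min\{k,J,n\}}{\sum_{n=1}^{T-1}\mathbb E\min\{J,n\}}.$$
As $T\to\infty$, this tends to $\mathbb E\min\{k,J\}/k=1-(1-1/k)^k$. Letting $k\to\infty$ gives $1-1/e$.

## VI. Conclusion

Under Markov costs, the optimality of Whittle's policy at $M=N$ extends to a worst-case ratio of exactly $M/N$. Fees set by earlier arrivals secure half of the optimal gain at every power limit. With independent chargers and known arrival laws, the guarantee approaches $1-1/e$ for large $M$. This last constant is tight for the relaxation (1)–(2). We do not claim that it is a limit on all polynomial-time policies.

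## Appendix

### A. Proof of Lemma 2

Write $\delta_b=\beta^{d-1}\Delta(b)$, which is nondecreasing in $b$. For $b\ge1$, let
$$D(t,z,b)=U(t,z,b)-U(t,z,b-1)-\delta_b.$$
We show by backward induction that $D$ is nonincreasing in $b$, nonincreasing in $\lambda$, and at least $-\delta_b$. This holds at $t=d$, where $D=-\delta_b$.

Fix $t<d$ and $z$. Put $\bar D_b=\sum_{z'}P_{zz'}D(t+1,z',b)$, $\bar D_0=+\infty$ and $g=\beta^t(1-c(z))-\lambda(t,z)$. By (3),
$$I(t,z,b)=\beta^t(1-c(z))-\bar D_b.\tag{5}$$
The induction hypothesis gives $\bar D_b\le\bar D_{b-1}$, so
$$D(t,z,b)=\bar D_b+(g-\bar D_b)^+-(g-\bar D_{b-1})^+=\min\big\{\bar D_{b-1},\max\{g,\bar D_b\}\big\}.$$
The last expression is nondecreasing in each of $\bar D_{b-1}$, $g$ and $\bar D_b$, and it is at least $\bar D_b$. This completes the induction. Part 1 now follows from (5).

For part 2, write $U[t]=U(t,z[t],B[t])$. Condition on the arrivals and on the history up to and including the action in slot $t$. By A3, A4 and (3), the conditional mean of $U[t+1]$ is
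$$U[t]-(I[t]-\lambda[t])^+-a[t](w[t]-I[t]).$$
Take expectations, sum over $t$, and use $U[d]=0$. ∎

### B. Proof of the Guarantee for Whittle's Index

For $\nu\ge0$, let $I^\nu$ be the index (3) with the fee $\lambda(t,z)=\beta^t\nu$. A subsidy for passivity differs from a fee for activity by a constant. When $\nu\ge0$, activating a finished charger brings no benefit. Hence, for $b\ge1$, the advantage of the active action in the $\nu$-subsidy problem is $I^\nu-\beta^t\nu$ in time-0 money.

By indexability, $W<0$ implies $I^0\le0$. If $W\ge0$, then $I^0\ge0$ and $I^W=\beta^tW$. Lemma 2 then gives
$$W\ge0\quad\Longrightarrow\quad0\le I^0\le\beta^tW\le w.\tag{6}$$

Sum (4) over all EVs with zero fees, and let $\Phi_0$ be the expected sum of the initial values $U_j(r_j,z[r_j],B_j)$. Every informed policy satisfies
$$\Gamma_\pi=\Phi_0-\mathbb E\sum_t R_t,\qquad R_t=\sum_{j\text{ present}}\big((I_j^0[t])^+-a_j[t]I_j^0[t]\big)\ge0.$$
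Thus $\Gamma^\circ\le\Phi_0$.

Under Whittle's policy, the dummy chargers ensure that every charged EV has $W\ge0$. By (6), such an EV has $w\ge0$ and contributes nothing to $R_t$. An uncharged EV contributes only if its index $W$ is positive, and then it contributes at most $\beta^tW$.

If there is such an EV, all $M$ activated chargers have index at least $W>0$. They therefore hold unfinished EVs, each with immediate gain at least $\beta^tW$ by (6). At most $N-M$ EVs are then uncharged. In all cases,
$$R_t\le\frac{N-M}{M}\sum_ja_j[t]w_j[t].$$
Hence $\Phi_0-\Gamma_{\rm W}\le\frac{N-M}{M}\Gamma_{\rm W}$, so $\Gamma_{\rm W}\ge\frac MN\Phi_0\ge\frac MN\Gamma^\circ$. ∎

### C. Proof of the Guarantee for the Reservation Index

The quantity $\theta(X)$ depends only on the positive parts of the elements of $X$. It does not decrease when an element is added or increased. It vanishes if $|X|<M$, and $M\theta(X)\le\sigma(X)$. Also,
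$$\sigma(X\cup\{v\})-\sigma(X)=(v-\theta(X))^+.\tag{7}$$

Condition on the arrival sequence, so that all tables are deterministic. Put $\Phi=\sum_j\mathbb E\,U_j(r_j,z[r_j],B_j)$. Let $X[t]$ be the multiset of the values $I_j(t,z[t],B_j)$ over the EVs present in slot $t$. Sums over $j$ within a slot run over these EVs.

*1) A formula for $\Phi$.* Apply (4) to the policy that never charges, under which $B_j[t]=B_j$. Sum over $j$ and telescope (7) in order of arrival. This gives
$$\Phi=\mathbb E\sum_t\sum_j\big(I_j(t,z[t],B_j)-\lambda_j[t]\big)^+=\mathbb E\sum_t\sigma(X[t]).$$

*2) Algorithm 1 gains at least $\Phi$.* Fix a slot. Let $X'$ be the multiset of current indices $I_k[t]$, and $X'_j$ its part with $k<j$. Since $B_k[t]\le B_k$, Lemma 2 gives $I_k[t]^+\le I_k(t,z[t],B_k)^+$. Hence $\theta(X_j')\le\lambda_j[t]$. By the selection rule and (7),
$$\sum_ja_j[t]I_j[t]=\sigma(X')=\sum_j\big(I_j[t]-\theta(X'_j)\big)^+\ge\sum_j\big(I_j[t]-\lambda_j[t]\big)^+.$$
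Summing (4) over $j$ shows that the gain is at least $\Phi$.

*3) An upper bound for informed policies.* Let $m=\min\{M,N-M\}$. In a given slot, the $M$ earliest EVs present have zero fees, and every fee is at most $\theta(X[t])$. Every feasible action therefore satisfies
$$\sum_ja_j[t]\lambda_j[t]\le m\,\theta(X[t])\le\frac mM\sigma(X[t]).$$
For $a\in\{0,1\}$ we have $aI-(I-\lambda)^+\le a\lambda$. By (4) and step 1, every informed policy gains at most $(1+m/M)\Phi$.

Average steps 2 and 3 over the arrival sequence. The claim follows from $M/(M+m)=\max\{1/2,M/N\}$. ∎

### D. Proof of Lemma 3

Put $\varphi=L/(L+1)$, so that $\gamma_L=1-\varphi^L$. Let $u$ be the number of offers accepted so far.

*The rule.* Before each round of slot $t$, consider the law of $u$ given $z[t]=z$. The counter is *willing* if $u$ is below a threshold, and it randomizes if $u$ equals the threshold. The threshold and the randomization are chosen so that it is willing with conditional probability exactly $\gamma_L$. It accepts an offer if and only if it is willing.

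Property 2 holds by construction. The conditional laws are computed by a forward recursion over the rounds. It remains to prove $u\le L$, which also bounds the size of that recursion.

*An invariant.* At any point of slot $t$, define
$$m_k=\mathbb E[(u-k)^+\mid z[t]=z],\qquad \ell=\tfrac1L\,\mathbb E[\text{number of offers so far}\mid z[t]=z].$$
By (1), $\ell\le1$. We claim that
$$m_k\le\ell h_k\quad(0\le k\le L),\qquad\text{where } h_k=L(\varphi^k-\varphi^L)\ge0.\tag{8}$$
Initially both sides are zero.

*Effect of a round.* Write $x=x(t,z)$. A round raises $\ell$ to $\ell'=\ell+x/L$. The counter is willing on the lowest $\gamma_L$ of the probability mass of $u$, so
$$m_k'=m_k+x\big(\Pr(u\ge k\mid z[t]=z)-\varphi^L\big)^+.$$
For $k=0$ the increase is $x\gamma_L=xh_0/L$, so (8) is preserved.

For $k\ge1$ the probability equals $m_{k-1}-m_k$. If the positive part vanishes, then $m_k'=m_k\le\ell'h_k$. Otherwise, using $h_{k-1}-h_k=\varphi^k$ and $\ell\le1$,
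$$\begin{aligned}
m_k'&=(1-x)m_k+x(m_{k-1}-\varphi^L)\\
&\le\ell h_k+x(\ell\varphi^k-\varphi^L)\le\ell h_k+xh_k/L=\ell'h_k.
\end{aligned}$$

*Effect of a transition.* Given $z[t]$, the past offers and decisions are independent of $z[t+1]$. The values of $m_k$ and $\ell$ given $z[t+1]=z'$ are therefore averages of their values at the end of slot $t$. Both averages use the weights $\Pr(z[t]=z\mid z[t+1]=z')$. Since (8) is linear, it is preserved.

Finally, $h_L=0$ gives $m_L=0$, so $u\le L$ almost surely. ∎

### E. Proof of the Guarantee for Algorithm 2

We first show that every feasible $x$ yields a gain of at least $q\gamma_M\mathrm{val}(x)$.

*1) The value of the requests.* Condition on the occurrence of EV $j$ and drop its subscript. Put $\delta_b=\beta^{d-1}\Delta(b)$ and
$$\Psi(n)=\beta^{d-1}\big(F(B)-F(B-n)\big),\qquad0\le n\le B.$$
This is the sum of the $n$ largest of $\delta_1,\dots,\delta_B$. Extend $\Psi$ by linear interpolation. It is concave, $\Psi(0)=0$, and
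$$\Psi\Big(\sum_bv_b\Big)\ge\sum_b\delta_bv_b\qquad\text{for all }v\in[0,1]^B.$$
Charging the EV in a set $A$ of at most $B$ slots gains
$$V(A)=\sum_{t\in A}\beta^t(1-c(z[t]))+\Psi(|A|).$$

Let $A$ be the set of slots in which the EV requests. By Lemma 3, $\sum_ty_b[t]\le1$ for each $b$. Hence $Y[d]\le B$ and $|A|=\lfloor\xi+Y[d]\rfloor\le B$, so the demand is never exceeded.

Average over $\xi$ with everything else fixed. Since $y[t]\le o[t]\le1$, slot $t$ lies in $A$ with probability $y[t]$. The count $|A|$ has mean $Y[d]$ and equals its floor or ceiling, so $\Psi(|A|)$ has mean $\Psi(Y[d])$. Therefore, by Lemma 3,
$$\mathbb E\,V(A)\ge\mathbb E\sum_{b,t}w(t,z[t],b)\,y_b[t]=\gamma_M\sum_{b,t}\mathbb E\big[w(t,z[t],b)\,x_b(t,z[t])\big].$$

*2) Each request is granted with probability $q$.* Condition on the whole cost path. By A4 and A6, the bids of different chargers are independent. Charger $i$ bids in slot $t$ with probability $\sum_{j\text{ at }i}p_j\sum_bx_{jb}(t,z[t])$. By (2), these probabilities sum to at most $M$.

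Let $S_i$ count the bidders other than charger $i$. Condition also on the arrivals at charger $i$ and on its random draws in steps 1–3. A bid from charger $i$ is then selected with probability
$$\kappa_i(t,z[t])=\mathbb E\Big[\min\Big\{1,\frac M{1+S_i}\Big\}\,\Big|\,z[t]\Big].\tag{9}$$
This number is computed by convolving Bernoulli laws.

The conditional mean and variance of $S_i$ are at most $M$. With all expectations conditional on $z[t]$, we get $\mathbb E(S_i-M)^+\le\frac12\mathbb E|S_i-\mathbb ES_i|\le\frac12\sqrt M$, and so
$$1-\kappa_i=\mathbb E\frac{(S_i+1-M)^+}{S_i+1}\le\frac{1+\sqrt M/2}{M+1}\le\frac1{\sqrt M}.$$
Thus $q/\kappa_i\le1$, and step 5 is well defined. Every request is a bid, so each request is granted with conditional probability exactly $q$. Step 4 enforces the power limit.

*3) The value of the granted requests.* Let $A'\subseteq A$ be the set of granted slots. If $A$ is nonempty, concavity gives $\Psi(|A'|)\ge(|A'|/|A|)\Psi(|A|)$. The conditioning in step 2 fixes $A$ and the costs, so the conditional mean of $V(A')$ is at least $qV(A)$. Multiplying by $p_j$ and summing over $j$ gives a gain of at least $q\gamma_M\mathrm{val}(x)=\rho_M\mathrm{val}(x)$.

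*4) Truncation and constants.* Setting $x=0$ for $t\ge H$ preserves feasibility. By (2), it lowers $\mathrm{val}(x)$ by at most $M\bar w\beta^H/(1-\beta)$. This loss is at most $\epsilon$ for
$$H=\Big\lceil\frac1{1-\beta}\log\frac{M\bar w}{(1-\beta)\epsilon}\Big\rceil.$$
The truncated program has at most $NH\bar T^2\bar B^2K$ variables and polynomially many constraints. An optimal solution has $\mathrm{val}(x)\ge\Gamma_{\rm LP}-\epsilon$. Together with Lemmas 1 and 3, this gives the stated gain and operation count.

Finally, $(1+1/M)^M\le e\le(1+1/M)^{M+1}$ gives $1-\frac1e-\frac1{eM}\le\gamma_M\le1-\frac1e$. Hence
$$\rho_M\ge1-\frac1e-\frac1{eM}-\frac{1-1/e}{\sqrt M}\ge1-\frac1e-\frac1{\sqrt M}.\qquad∎$$
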